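\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Efficient Adaptive and Oblivious Adversaries are Equivalent\\ in the Standard Noise Models, but Not in General}
\author{Claude}
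\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who corrupts a training set is \emph{adaptive} if it sees the whole sample before acting, and \emph{oblivious} if it must treat each point separately. Blanc and Valiant proved that subsampling makes the two equally powerful, provided that their running time is ignored. Does this remain true when the adversaries must run in polynomial time?

We show that it does for strong, additive and subtractive contamination and for label noise. Our simulator runs the adaptive attack once, on a sample of its own, and converts the result into an efficient rule for corrupting single points.

In general the answer is no. If collision-resistant hash functions exist, there are testing problems with $\ell_\infty$ perturbations that can be solved with two samples against efficient oblivious adversaries, but need more than any prescribed polynomial number of samples against efficient adaptive ones. Some cryptographic assumption is necessary: without one-way functions, the equivalence holds in every efficient noise model.

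Finally, we characterize the noise models that admit a black-box simulation. We define a parameter called the width, and prove that it determines the cost of simulation, in samples and queries, up to a polynomial.
\end{abstract}

\section{Introduction}
A guarantee of robustness for a learning algorithm depends on what the adversary may change, on what it knows, and on how much it can compute. We describe the first of these in the framework of Blanc and Valiant \cite{BV}. Let $D$ be a distribution on a finite domain $X$ with $|X|\ge2$. A \emph{cost function} is a map $\rho:X\times X\to[0,\infty]$ with $\rho(x,x)=0$, and a \emph{noise rate} is a number $\eta>0$.

An \emph{adaptive adversary} $\A$ receives $(x_1,\dots,x_m)\sim D^m$ and returns points $y_1,\dots,y_m$ which always satisfy
\[ \frac1m\sum_{i=1}^m\rho(x_i,y_i)\le\eta. \]
An \emph{oblivious adversary} $\B$ acts before the sample is drawn. It outputs a \emph{channel}, that is, a program for a randomized map $C:X\to X$, which is then run on each sample point separately with fresh coins. The channel is \emph{legal} if $\E_{x\sim D}\,\rho(x,C(x))\le\eta$. We write $C(D)$ for the law of its output when $x\sim D$.

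Success is measured by a \emph{test} $f$, a possibly randomized procedure which maps $X^n$ to $[0,1]$. For instance, $f$ may train a classifier on its input and report whether the classifier errs on a fresh clean example. Let $F(P)$ be the expected value of $f$ on $n$ independent draws from $P$, and let $\hat P$ be the empirical distribution of $y_1,\dots,y_m$. The values of the two adversaries are
\[ \val(\A):=\E\,F(\hat P),\qquad \val(\B):=\E\big[\one\{C\text{ is legal}\}\,F(C(D))\big]. \]
Thus the adaptive adversary faces an algorithm which requests $m$ points and uses a random subsample of $n$ of them.\footnote{We subsample with replacement. Subsampling without replacement changes $\val(\A)$ by at most $n^2/2m$.}

Blanc, Lange, Malik and Tan \cite{BLMT} asked whether adaptive adversaries are more powerful than oblivious ones. They showed that they are not for statistical query algorithms, nor for additive noise. Blanc and Valiant \cite{BV} settled the general case: for a suitable $m=O(n^4\log^2d/\eps^4)$, the best values of the two kinds of adversary differ by at most $\eps$. Here $d\le|X|$ is the \emph{degree} of $\rho$, the largest number of points reachable from one point at finite cost. A polynomial increase in the sample size cannot be avoided \cite{CHLLN}, and neither can some dependence on the domain \cite{BLMT,BV,LBK}. The theorem has since become a tool in the study of efficient robust learners \cite{BHMS,CKSV}.

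This equivalence preserves the running time of the learner, but it does not preserve that of the adversary. The oblivious adversary of \cite{BV} is obtained by conditioning the adaptive attack on an event which may be exponentially unlikely. So if a learner is only known to withstand \emph{efficient} oblivious attacks, the theorem gives no guarantee, even against efficient adaptive ones. The obstacle is that the oblivious adversary must decide what to do with a point which the adaptive attack has never seen. It cannot just rerun the attack for each new point, because different runs may pursue incompatible goals. In this paper we determine when this obstacle can be overcome. To our knowledge, this computational form of the question of \cite{BLMT} has not been answered before.

\subsection{Efficient simulation: main results}
Fix $\rho,\eta,D,n$ and $m$. An \emph{$\eps$-simulator} is an oblivious adversary $\B$, with oracle access to $f$ and $\A$, such that
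\[ \val(\B)\ge\val(\A)-\eps\qquad\text{for every test $f$ and every adaptive adversary $\A$.} \]
The simulator supplies the coins of both oracles, and its channel may also query them. It \emph{makes $q$ queries} if it makes at most $q$ before it outputs the channel, and each run of the channel makes at most $q$. Throughout, $\eps\in(0,1)$ and $c_0$ is a sufficiently large absolute constant.

\begin{defn}
A cost function is \emph{$k$-local} if every $x$ has a list $L(x)\ni x$ of at most $k$ points such that $\rho(x,y)=\max_{y'}\rho(x,y')$ for all $y\notin L(x)$.
\end{defn}

The standard noise models are local, even when their degree is $|X|$ (Example~\ref{ex:standard}). Our first result is that in these models, seeing the sample is of no computational help.

\begin{theorem}\label{thm:local}
Let $\rho$ be $k$-local and suppose $m\ge c_0k^2n^3\log(|X|/\eps)/\eps^2$. Then, at every noise rate, there is an $\eps$-simulator which calls $\A$ once and uses $D$ only through samples. It runs in time $\poly(m)$, given subroutines for $f$, $\rho$, $L$ and for sampling $D$. Each run of its channel evaluates $f$ only $O(kn^2\log(n|X|/\eps)/\eps^2)$ times.
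\end{theorem}

Unlike the theorem of Blanc and Valiant, this result does not extend to all cost functions. To say this precisely we use a security parameter $\kappa$. In an \emph{efficient instance}, all parties receive a public string sampled in time $\poly(\kappa)$. Given this string, one can sample $D$ and compute $\rho,\eta$ and $f$ in time $\poly(\kappa)$. The numbers $n,m,\log|X|$ and $1/\eps$ are efficiently computable and polynomially bounded. Values are averaged over the public string. The \emph{$\ell_\infty$ cost} is $\rho(x,y)=0$ if $\|x-y\|_\infty\le1$, and $\rho(x,y)=\infty$ otherwise.

\begin{theorem}\label{thm:separation}
Suppose that collision-resistant hash functions exist, and let $c\ge1$ be any constant. There are a distribution $D_0$ and a class $\mathcal D_1$ of distributions on $\{-2,\dots,2\}^N$, where $N=O(\kappa\log\kappa)$, with the following properties under the $\ell_\infty$ cost.
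\begin{enumerate}
\item A polynomial-time test $f$ with $n=2$ always accepts corrupted samples from any $D\in\mathcal D_1$. Under $D_0$, every polynomial-time oblivious adversary has negligible value against $f$.
\item If $m\le\kappa^c$, then under $D_0$ some polynomial-time adaptive adversary has value at least $0.9$ against $f$. Moreover, no algorithm with $m$ samples, however slow, distinguishes $D_0$ from $\mathcal D_1$ with success probability $0.6$ against polynomial-time adaptive adversaries.
\end{enumerate}
\end{theorem}

Since $c$ is arbitrary, no sample size polynomial in $n$, $\log|X|$ and $1/\eps$ restores the equivalence. This holds even if the oblivious adversary may inspect the code of the adaptive one. The next theorem shows that such a separation requires cryptography.

\begin{theorem}\label{thm:owf}
Suppose that infinitely-often one-way functions do not exist. Consider any efficient instance with $m\ge c_0n^8\log^2|X|/\eps^8$. For every polynomial-time adaptive adversary $\A$, there is a polynomial-time oblivious adversary $\B$ with $\val(\B)\ge\val(\A)-\eps$ for all large $\kappa$.
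\end{theorem}

Strong contamination and the $\ell_\infty$ cost both have exponential degree, so the degree does not explain the difference between them. What matters is whether a typical point has many useful destinations that are of little use to other points.

\begin{defn}\label{def:width}
For $b:X\to[0,1]$ and $\lambda>0$, let $b^\lambda(x):=\max_y\{b(y)-\lambda\rho(x,y)\}\in[0,1]$. An \emph{offer} is a pair $(y,v)\in X\times[0,1]$. Its \emph{gain} at $x$ is
\[ G_{y,v}(x):=\max\{0,\ v-\lambda\rho(x,y)-b^\lambda(x)\}. \]
The offer is \emph{$w$-private} if $\E_{x\sim D}G_{y,v}(x)\le1/w$. Given $w$ and $\gamma\in(0,1)$, let
\[ \Gamma_{b,\lambda}(x):=\{y:\ G_{y,v}(x)\ge\gamma\text{ for some $w$-private offer }(y,v)\}. \]
The \emph{width} $w_\gamma(\rho,D)$ is the least integer $w\ge1$ such that
\[ \Pr_{x\sim D}\big[\,|\Gamma_{b,\lambda}(x)|>w\,\big]\le\gamma\qquad\text{for all $b$ and $\lambda$.} \]
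\end{defn}

One may think of $b(y)$ as a reward for moving to $y$, of $\lambda$ as the price of a unit of cost, and of an offer as a proposal to raise one reward. The sets $\Gamma_{b,\lambda}(x)$ shrink as $w$ grows, so the last condition is monotone in $w$. The width is at most the degree, and it is unchanged when $\rho$ is rescaled.

In the next two theorems we count only queries: the simulator knows $\rho,\eta$ and $D$, and its other computation is free.

\begin{theorem}\label{thm:upper}
Let $\gamma=1/\lceil20n/\eps\rceil$ and $w=w_\gamma(\rho,D)$, and suppose $m\ge c_0w^2n^3\log(|X|/\eps)/\eps^2$. Then, at every noise rate, there is an $\eps$-simulator which makes $\poly(m)$ queries.
\end{theorem}

A polynomial dependence on the width is necessary for \emph{every} cost function and \emph{every} distribution.

\begin{theorem}\label{thm:lower}
Let $1/\gamma\ge2$ be an integer and let $n=20/\gamma^2$. For all $\rho$ and $D$ there is a noise rate at which the following holds. If $m\ge n^3$ and some $(\gamma^2/3)$-simulator makes $q\ge1$ queries, then
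\[ mq\ \ge\ \frac{w_\gamma(\rho,D)}{2n^2}. \]
\end{theorem}

Thus, when $\log|X|$ is polynomial, black-box simulation is possible at all noise rates with polynomially many samples and queries exactly when $w_\gamma$ is polynomial for every inverse polynomial $\gamma$.

\begin{remark}
Simulation in the opposite direction is easy and is known \cite{BV}. We recall an efficient version. Given a legal channel, the adaptive adversary applies it to every point. It undoes all moves of cost above $\eta/\gamma$, undoes each other move with probability $\gamma$, and returns the clean sample if it is still over budget. By the inequalities of Markov and Chebyshev, it loses at most $2n\gamma+1/(m\gamma^3)+n^2/m$ in value.
\end{remark}

\subsection{Examples}
\begin{example}[The standard noise models]\label{ex:standard}
We use the encodings of \cite{BV}. Strong contamination, also called nasty noise, has $\rho(x,y)=\one\{x\ne y\}$ and is $1$-local. In additive contamination, a placeholder $\varnothing$ may be replaced by anything for free and no other point may move, so this model is also $1$-local. In subtractive contamination a point may only be replaced by $\varnothing$, so the model is $2$-local. Label noise with $k$ labels is $k$-local.

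For strong contamination, Theorem~\ref{thm:local} uses $O(n^3\log(|X|/\eps)/\eps^2)$ samples, which is within the bound of \cite{BV}. For models of constant degree it has a factor $\log|X|$ which their bound avoids. This factor is the length of one sample point.

Every $k$-local cost has $w_\gamma\le w:=\max\{k,\lceil\gamma^{-2}\rceil\}$. To see this, let $(y^*,v^*)$ be a $w$-private offer with $v^*$ as large as possible. If $|\Gamma_{b,\lambda}(x)|>k$, then some $y\in\Gamma_{b,\lambda}(x)$ lies outside $L(x)$. Hence $\rho(x,y^*)\le\rho(x,y)$ and $G_{y^*,v^*}(x)\ge\gamma$. By Markov's inequality this has probability at most $1/(w\gamma)\le\gamma$.
\end{example}

\begin{example}[Corruption of individual features]
Let $D$ be uniform on $\{0,1\}^N$, where $8$ divides $N$, and let $\rho$ be the Hamming distance. Take $b=0$ and $\lambda=4/N$. The offer $(y,1)$ has positive gain only within distance $N/4$ of $y$, so its mean gain is at most $e^{-N/8}$. Its gain is at least $1/2$ within distance $N/8$, and a ball of this radius contains at least $8^{N/8}$ points. Therefore $w_{1/2}>e^{N/8}$. By Theorem~\ref{thm:lower}, there is a noise rate at which black-box simulation has exponential cost.
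\end{example}

\subsection{Application to robust learning}
Let the test run a learner and evaluate its hypothesis on a fresh clean example. Then $F(P)$ is the expected error of the learner when it is trained on $P$, and Theorem~\ref{thm:local} has the following immediate consequence.

\begin{corollary}
Consider an efficient instance with a $k$-local cost whose lists are computable in polynomial time. Suppose that a polynomial-time learner with $n$ samples has expected error at most $\beta$ against every polynomial-time oblivious adversary. Let $m$ be as in Theorem~\ref{thm:local}, and run the learner on a random subsample of $n$ out of $m$ points. Then its expected error is at most $\beta+\eps$ against every polynomial-time adaptive adversary.
\end{corollary}

In these models, once the learner subsamples, keeping the training set secret gives no further protection from an efficient attacker who can sample $D$. Theorem~\ref{thm:separation} shows that under small perturbations of the features, secrecy can be essential.

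\subsection{Connection to cryptography}
Mahloujifar and Mahmoody \cite{MM} asked whether robust learning can benefit from the computational limits of the adversary, and gave efficient attacks based on concentration of measure. Garg, Jha, Mahloujifar and Mahmoody \cite{GJMM} showed that it can for perturbations at test time, by placing cryptographic certificates in the data. Theorem~\ref{thm:separation} also uses certificates. The difference is that both of our adversaries are efficient, and neither holds a secret key.

For costs of small degree, the closest technique is leakage simulation \cite{TTV,JP,VZ}. It replaces a short string correlated with $x$ by an efficiently computable one, in time exponential in the length of the string. For such costs, a form of Theorem~\ref{thm:local} with a larger polynomial can plausibly be assembled from these results and \cite{BV}. Our proof uses neither, and it covers all costs of small width.

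We leave two questions open. We do not know whether one-way functions alone suffice for Theorem~\ref{thm:separation}. Also, Theorem~\ref{thm:upper} bounds queries, and we bound the running time of its simulator only for local costs.

\subsection{Overview of the techniques}
The simulator draws a sample of its own and lets $\A$ corrupt it. From then on, its goal is to match the value of the resulting distribution $\hat P$ by corrupting $D$.

In Section~\ref{sec:linear} we do this for a linear objective, the mean of a score $g$. We replace the budget by a price $\lambda$, after which each point can be treated separately: it moves to the destination which maximizes $g(y)-\lambda\rho(x,y)$. Searching over all $y$ is too expensive. Instead we search a short menu, made of a few of the points that $\A$ produced together with the private destinations of $x$. On the simulator's sample these menus do almost as well as $\A$, and uniform convergence carries this over to $D$. Transferring a dual bound between a population and a random sample is a technique of Alon, Fernandez de la Vega, Kannan and Karpinski \cite{AFKK}. We use it in the form of Jain, Koehler and Mossel \cite{JKM}, in which bounded multipliers make the Lagrangian an average of bounded terms, one for each point. Duality also appears in the analysis of statistical queries in \cite{BLMT}.

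In Section~\ref{sec:general} we pass to general tests. A hybrid argument writes $F(\hat P)-F(P)$ as $n$ times the difference of the means of one score $g_P$, and this score is the gradient of a bounded potential. Bei and Wu \cite{BW} compare two optimization problems by maximizing an auxiliary polynomial of this kind. We cannot afford to maximize it, and we do not need to. As long as $F(P)$ is noticeably below $F(\hat P)$, the linear case supplies a direction in which the potential increases. As in the nonconvex Frank--Wolfe method \cite{LJ}, this can happen only polynomially many times.

The two negative results rest on one observation. An adaptive adversary can compute a short digest of the whole sample, and then mark every point as belonging to that digest. An oblivious adversary must fix the digest before it sees the points. In Section~\ref{sec:separation} the digest is the root of a Merkle tree \cite{Merkle}. In Appendix~\ref{app:lower} it is supplied by a random oracle, and large width provides the room for the marks. Theorem~\ref{thm:owf} is proved in Section~\ref{sec:owf}, by carrying out the conditioning argument of \cite{BV} with an efficient inverter.

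\section{Preliminaries}
We write $Pg$ for the mean of a function $g$ under a distribution $P$. As usual, we ignore the negligible error of simulating biased coins by fair ones.

The \emph{Rademacher complexity} of a class $\mathcal H$ of real functions on a sample $x_1,\dots,x_m$ is $\E_\sigma\sup_{h\in\mathcal H}\frac1m\sum_i\sigma_ih(x_i)$, where the $\sigma_i$ are independent uniform signs. It is unchanged by taking the convex hull, or by adding a fixed function to every member of the class. We will use the following standard facts.

\begin{theorem}[see \cite{MRT}]\label{thm:rademacher}
\leavevmode
\begin{enumerate}
\item A class of $N$ functions with values in $[0,1]$ has Rademacher complexity at most $\sqrt{2\ln N/m}$.
\item The Rademacher complexity of $\{\max(h_1,\dots,h_s):h_j\in\mathcal H_j\}$ is at most the sum of those of $\mathcal H_1,\dots,\mathcal H_s$.
\item Suppose that $\mathcal H$ takes values in $[0,1]$ and has Rademacher complexity at most $r$ on every sample. Let $\hat D$ be the empirical distribution of $m$ independent draws from $D$. Then, with probability at least $1-\delta$,
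\[ \sup_{h\in\mathcal H}(\hat Dh-Dh)\le2r+\sqrt{\ln(1/\delta)/2m}. \]
\end{enumerate}
\end{theorem}

A family of \emph{collision-resistant hash functions} is an efficiently samplable distribution over circuits $h:\{\pm1\}^{2\kappa}\to\{\pm1\}^\kappa$ such that any polynomial-time algorithm, given $h$, finds two distinct inputs with the same image only with negligible probability. A polynomial-time function is \emph{infinitely-often one-way} if no polynomial-time algorithm inverts it on a random input with inverse polynomial probability for all large input lengths. We will need the following consequence of the nonexistence of such functions.

\begin{theorem}[Impagliazzo and Luby \cite{IL}]\label{thm:IL}
Suppose that infinitely-often one-way functions do not exist. Let $(U_\kappa,V_\kappa)$ be samplable in time $\poly(\kappa)$, and let $p$ be a polynomial. Then there is a randomized polynomial-time algorithm $I$ such that, for all large $\kappa$, the laws of $(U_\kappa,V_\kappa)$ and $(U_\kappa,I(1^\kappa,U_\kappa))$ are within total variation distance $1/p(\kappa)$.
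\end{theorem}

\section{Simulation for linear objectives}\label{sec:linear}
In this section and the next we prove Theorems~\ref{thm:local} and~\ref{thm:upper} together, and refer to their settings as the \emph{local case} and the \emph{general case}. By rescaling $\rho$ we may assume that $\eta=1$. Set
\[ \gamma:=1/\lceil20n/\eps\rceil,\qquad\Lambda:=\{\gamma,2\gamma,\dots,1\}. \]
Let $s:=k+1$ in the local case, and $s:=2w+1$ in the general case.

The simulator draws $x_1,\dots,x_m$ from $D$ and obtains $y_1,\dots,y_m$ from one call to $\A$. Let $\hat D$ and $\hat P$ be the two empirical distributions. Let $\bar f$ be the mean of $f$ over its coins and over all orderings of its arguments, and define
\[ \G:=\operatorname{conv}\{\bar f(\,\cdot\,,z_2,\dots,z_n):z_2,\dots,z_n\in X\}. \]
A \emph{score} is a function $g:X\to[0,1]$ within distance $\gamma$ of $\G$ in the supremum norm. The aim of this section is the following proposition. The notion of a good sample is defined below, and depends only on $x_1,\dots,x_m$.

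\begin{proposition}\label{prop:linear}
Suppose that the sample is good. Let $g$ be any score and let $\delta\in(0,1)$. From the values $g(y_1),\dots,g(y_m)$ and $O(\gamma^{-5}\log(1/\gamma\delta))$ fresh draws from $D$, one can construct a channel $K$ which, with probability at least $1-\delta$, is legal and satisfies
\[ K(D)g\ \ge\ \hat Pg-10\gamma. \]
Each fresh draw, and each run of $K$, requires at most $s$ evaluations of $g$.
\end{proposition}

\subsection{Menus and uniform convergence}
A \emph{menu} $M$ assigns to each $x$ a set $M(x)\ni x$ of at most $s$ points. For $\lambda\in\Lambda$ and $g:X\to[0,1]$, let
\[ \phi_{M,\lambda,g}(x):=\max_{y\in M(x)}\{g(y)-\lambda\rho(x,y)\}. \]
Since $x\in M(x)$, this function takes values in $[0,1]$. We now fix an indexed family $\M$ of menus which does not depend on the sample.

In the local case, $\M$ consists of the menus $x\mapsto L(x)\cup\{y^*\}$ for $y^*\in X$.

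In the general case, the menus are indexed by a price $\lambda\in\Lambda$ and a set $H$ of at most $w$ offers whose values are multiples of $\gamma$. Let $b_H(y)$ be the largest $v$ with $(y,v)\in H$, or $0$ if there is none. The \emph{exceptional set} is
\[ E_{\lambda,H}:=\{x:|\Gamma_{b_H,\lambda}(x)|>w\}, \]
and $D(E_{\lambda,H})\le\gamma$ by the definition of the width. The set $M_{\lambda,H}(x)$ consists of $x$, the points that occur in $H$, and, if $x\notin E_{\lambda,H}$, the points of $\Gamma_{b_H,\lambda}(x)$.

In both cases $\ln|\M|=O(s\log(|X|/\gamma))$. We call the sample \emph{good} if
\begin{equation}\label{eq:good}
\hat D\phi_{M,\lambda,g}\le D\phi_{M,\lambda,g}+3\gamma\qquad\text{for all $M\in\M$, all $\lambda\in\Lambda$ and all scores $g$,}
\end{equation}
and if, in the general case, $\hat D(E_{\lambda,H})\le2\gamma$ for all $\lambda$ and $H$.

\begin{lemma}\label{lem:good}
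The sample is good with probability at least $1-2\gamma$.
\end{lemma}
\begin{proof}
Fix $M$ and $\lambda$. List the points of $M(x)$ that have finite cost as $M_1(x),\dots,M_s(x)$, repeating $x$ if necessary. For each $j$, the functions
\[ x\mapsto g(M_j(x))-\lambda\rho(x,M_j(x)),\qquad g\in\G, \]
form a translate of the convex hull of at most $|X|^n$ functions with values in $[0,1]$. By the first two parts of Theorem~\ref{thm:rademacher}, the class $\{\phi_{M,\lambda,g}:g\in\G\}$ has Rademacher complexity at most $s\sqrt{2n\ln|X|/m}$.

Apply the third part with $\delta=\gamma^2/|\M|$, and take a union bound over $\M\times\Lambda$. With probability at least $1-\gamma$, for all $M$, $\lambda$ and $g\in\G$,
\[ \hat D\phi_{M,\lambda,g}-D\phi_{M,\lambda,g}\le2s\sqrt{\frac{2n\ln|X|}{m}}+\sqrt{\frac{\ln(|\M|/\gamma^2)}{2m}}\le\gamma. \]
The last step uses the assumption on $m$ and the bound $\log(|X|/\gamma)=O(n\log(|X|/\eps))$. Changing $g$ by at most $\gamma$ in the supremum norm changes $\phi_{M,\lambda,g}$ by at most $\gamma$, so \eqref{eq:good} follows.

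By Hoeffding's inequality, the condition on the exceptional sets fails with probability at most $|\M|e^{-2m\gamma^2}\le\gamma$.
\end{proof}

The next lemma shows that on the sample, some menu does nearly as well as $\A$.

\begin{lemma}\label{lem:menu}
Suppose that the sample is good. Given $\lambda\in\Lambda$ and the values $g(y_1),\dots,g(y_m)$, one can find $M\in\M$ with
\[ \hat D\phi_{M,\lambda,g}\ \ge\ \hat Pg-\lambda-4\gamma. \]
\end{lemma}
\begin{proof}
Put $a_i:=g(y_i)-\lambda\rho(x_i,y_i)$. The budget constraint gives $\frac1m\sum_ia_i\ge\hat Pg-\lambda$. Writing $\phi$ for $\phi_{M,\lambda,g}$, it suffices to find $M$ with $\frac1m\sum_i(a_i-\phi(x_i))\le4\gamma$.

In the local case, let $y^*$ maximize $g$ over $y_1,\dots,y_m$. If $y_i\in L(x_i)$, then $\phi(x_i)\ge a_i$. Otherwise $\rho(x_i,y^*)\le\rho(x_i,y_i)$ and $g(y^*)\ge g(y_i)$, so again $\phi(x_i)\ge a_i$.

In the general case, let $v_i:=\gamma\lfloor g(y_i)/\gamma\rfloor$ and start with $H=\emptyset$. While some offer $(y_i,v_i)$ is not $w$-private with respect to $(b_H,\lambda)$, add it to $H$. Each addition replaces $b_H^\lambda$ by $b_H^\lambda+G_{y_i,v_i}$, and so raises $Db_H^\lambda$ by more than $1/w$. Since $0\le b_H^\lambda\le1$, the process stops with $|H|\le w$. Take $M=M_{\lambda,H}$. We have $b_H^\lambda\le\phi$, because $b_H\le g$ on the points of $H$, while $b_H=0$ elsewhere and $\phi\ge0$.

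Consider an index $i$ with $x_i\notin E_{\lambda,H}$. The offer $(y_i,v_i)$ is $w$-private. If its gain at $x_i$ is at least $\gamma$, then $y_i\in M(x_i)$, and so $a_i\le\phi(x_i)$. If not, then
\[ a_i\le v_i+\gamma-\lambda\rho(x_i,y_i)\le b_H^\lambda(x_i)+2\gamma\le\phi(x_i)+2\gamma. \]
The remaining indices form a fraction at most $2\gamma$, and each has $a_i-\phi(x_i)\le1$.
\end{proof}

\subsection{Meeting the budget via duality}
\begin{proof}[Proof of Proposition~\ref{prop:linear}]
For each $\lambda\in\Lambda$, take the menu $M$ given by Lemma~\ref{lem:menu}. Let $K_\lambda(x)$ be the first point of $M(x)$ which maximizes $g(y)-\lambda\rho(x,y)$. Comparison with $y=x$ shows that $\rho(x,K_\lambda(x))\le1/\lambda\le1/\gamma$ for every $x$. Let $u_\lambda$ and $c_\lambda$ be the means of $g(K_\lambda(x))$ and $\rho(x,K_\lambda(x))$ under $D$. By Lemma~\ref{lem:menu} and \eqref{eq:good},
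\[ u_\lambda-\lambda c_\lambda=D\phi_{M,\lambda,g}\ge\hat Pg-\lambda-7\gamma. \]

Estimate each $c_\lambda$ by an average $\hat c_\lambda$ over $O(\gamma^{-4}\log(1/\gamma\delta))$ fresh points. By Hoeffding's inequality, with probability at least $1-\delta$ all the estimates are accurate to within $\gamma$. In that case, with $\theta:=\hat Pg-8\gamma$,
\begin{equation}\label{eq:dual}
u_\lambda\ge\theta-\lambda(1-\hat c_\lambda)\qquad\text{for all }\lambda\in\Lambda.
\end{equation}

Let $\lambda$ be the least element of $\Lambda$ with $\hat c_\lambda\le1$. It exists because every move of $K_1$ costs at most $1$. If $\lambda=\gamma$, let $K':=K_\gamma$. By \eqref{eq:dual}, its mean score is at least $\theta-\gamma$.

Otherwise put $\lambda':=\lambda-\gamma$, so that $\hat c_{\lambda'}>1$. Choose $p\in[0,1]$ such that
\[ p(1-\hat c_\lambda)=(1-p)(\hat c_{\lambda'}-1)=:a\in[0,1]. \]
Let $K'$ run $K_\lambda$ with probability $p$ and $K_{\lambda'}$ otherwise. Its estimated cost is $1$. By \eqref{eq:dual}, its mean score is at least $\theta-\lambda a+\lambda'a\ge\theta-\gamma$.

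In either case the true cost of $K'$ is at most $1+\gamma$. Let $K$ return its input with probability $\gamma$, and run $K'$ otherwise. Its cost is at most $(1-\gamma)(1+\gamma)\le1$, and its mean score is at least $\theta-2\gamma=\hat Pg-10\gamma$.
\end{proof}

\section{Proof of Theorems~\ref{thm:local} and~\ref{thm:upper}}\label{sec:general}
We keep the notation of Section~\ref{sec:linear}. For a distribution $P$ and $0\le j\le n$, let $F_j(P)$ be the mean of $\bar f$ when $j$ arguments are drawn from $P$ and $n-j$ from $\hat P$, all independently. For $j\ge1$, let $g_{P,j}(y)$ be the mean of $\bar f$ when one argument is $y$, $j-1$ are drawn from $P$, and $n-j$ from $\hat P$. Define
\[ g_P:=\frac1n\sum_{j=1}^ng_{P,j}\in\G,\qquad\Psi(P):=\frac1n\sum_{j=1}^n\frac{F_j(P)}{j}\in[0,1]. \]

\begin{lemma}\label{lem:potential}
For all distributions $P,Q$ and all $\alpha\in[0,1]$,
\begin{align}
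F(\hat P)-F(P)&=n\,(\hat P-P)g_P,\label{eq:hybrid}\\
\Psi(P+\alpha(Q-P))-\Psi(P)&\ge\alpha\,(Q-P)g_P-n\alpha^2.\label{eq:ascent}
\end{align}
\end{lemma}
\begin{proof}
Since $\bar f$ is symmetric, $F_{j-1}(P)-F_j(P)=(\hat P-P)g_{P,j}$. Summing over $j$ gives \eqref{eq:hybrid}, as $F_0(P)=F(\hat P)$ and $F_n(P)=F(P)$.

Let $P_a:=P+a(Q-P)$. By symmetry again, the derivative of $F_j(P_a)$ in $a$ is $j(Q-P)g_{P_a,j}$. Hence the derivative of $\Psi(P_a)$ is $(Q-P)g_{P_a}$. Since $\TV(P_a,P)\le a$, coupling the arguments of $\bar f$ gives $\|g_{P_a}-g_P\|_\infty\le na$. The derivative is therefore at least $(Q-P)g_P-2na$. Integrating over $[0,\alpha]$ gives \eqref{eq:ascent}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:local} and~\ref{thm:upper}]
Set $\alpha:=\gamma/n$, $T:=n/\gamma^2$ and $B:=\lceil\gamma^{-2}\ln(2|X|T/\gamma)\rceil$. Let $C_0$ be the identity channel, and write $P_t:=C_t(D)$. After its call to $\A$, the simulator does the following for $t=0,\dots,T-1$.
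\begin{enumerate}
\item Draw $j$ uniformly from $\{1,\dots,n\}$, then $j-1$ points from $P_t$ and $n-j$ points from $\hat P$. Draw also a random ordering of $n$ arguments and coins for $f$. Together these define a function of the one remaining argument, whose expectation is $g_{P_t}$. Store $B$ independent draws of this kind, and let $g_t$ be the average of the $B$ functions.
\item Apply Proposition~\ref{prop:linear} to $g_t$ with $\delta=\gamma/T$, obtaining a channel $K_t$.
\item Let $C_{t+1}$ run $K_t$ with probability $\alpha$, and $C_t$ otherwise.
\end{enumerate}
It outputs $C_t$ for a uniformly random $t\in\{0,\dots,T-1\}$.

By Hoeffding's inequality and a union bound over $X$, in each round $\|g_t-g_{P_t}\|_\infty\le\gamma$ except with probability $\gamma/T$. When this holds, $g_t$ is a score. It depends on the sample, but this is harmless because \eqref{eq:good} covers all scores at once. By Lemma~\ref{lem:good}, with probability at least $1-4\gamma$ the sample is good and steps 1 and 2 succeed in every round.

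On this event every $C_t$ is legal, being a mixture of legal channels. Moreover, $Q_t:=K_t(D)$ satisfies $(Q_t-\hat P)g_{P_t}\ge-12\gamma$. By \eqref{eq:hybrid},
\[ (Q_t-P_t)g_{P_t}\ge\frac{F(\hat P)-F(P_t)}{n}-12\gamma. \]
Since $n\alpha=\gamma$, inequality \eqref{eq:ascent} now gives
\[ \Psi(P_{t+1})-\Psi(P_t)\ge\alpha\left(\frac{F(\hat P)-F(P_t)}{n}-13\gamma\right). \]
The left-hand sides sum to at most $1$, and $\alpha T=1/\gamma$. Therefore
\[ \frac1T\sum_{t=0}^{T-1}F(P_t)\ge F(\hat P)-14n\gamma. \]
Taking expectations, the value of the simulator is at least $\val(\A)-14n\gamma-4\gamma\ge\val(\A)-\eps$.

It remains to count the work. The points which define $g_t$ are stored, so an evaluation of $g_t$ takes $B$ calls to $f$ and no calls to earlier channels. A run of $C_t$ executes at most one of $K_0,\dots,K_{t-1}$, and so makes at most $sB$ calls to $f$. Here $B=O(n^2\log(n|X|/\eps)/\eps^2)$. Each round makes
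\[ O\big(nsB^2+mB+sB\gamma^{-5}\log(T/\gamma)\big) \]
calls, so the total is $\poly(m)$. In the local case, each menu is found by maximizing $g_t$ over $y_1,\dots,y_m$, and the remaining steps use only samples from $D$, evaluations of $\rho$ and $L$, and arithmetic. So the running time is also $\poly(m)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:separation}}\label{sec:separation}
The public string is the hash function $h$. Let $t:=\lceil\log_2(5\kappa^{2c})\rceil$. A \emph{table} assigns a string in $\{\pm1\}^\kappa$ to each leaf of the complete binary tree of depth $t$. Each internal node is then assigned the hash of the strings at its two children.

A \emph{record} consists of a leaf string $u\in\{\pm1\}^\kappa$ and a \emph{certificate}. The certificate consists of a root $r\in\{\pm1\}^\kappa$, a position in $\{\pm1\}^t$, and $t$ sibling strings. The record is \emph{valid} if hashing $u$ with the siblings, along the path given by the position, produces $r$. A table gives a valid record for each position, all with the same root. Conversely, take two valid records with the same root and position but different leaf strings. Their first point of agreement on the way to the root is a collision of $h$.

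A record has $N:=2\kappa+t+t\kappa=O(\kappa\log\kappa)$ signs. Let $D_0$ be the law of $(2u,0,\dots,0)$, where $u$ is uniform in $\{\pm1\}^\kappa$. For a table $\tau$, let $D_\tau$ be the law of twice the record at a uniformly random position. Let $\mathcal D_1$ be the class of all $D_\tau$. The test $f$ accepts two points if they have no zero coordinate, and their sign vectors are valid records with the same root.

\begin{proof}[Proof of part 1]
A move of $\ell_\infty$ length at most $1$ preserves the sign of a coordinate equal to $\pm2$. So $f$ always accepts under $D_\tau$, and under $D_0$ a legal channel preserves the leaf string.

Suppose that a polynomial-time oblivious adversary has value at least $\beta=1/\poly(\kappa)$ under $D_0$, for infinitely many $\kappa$. Given $h$ and the channel $C$, let $p_r$ be the probability that the sign vector of $C(x)$, for $x\sim D_0$, is a valid record with root $r$. Then
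\[ F(C(D_0))=\sum_rp_r^2\le\max_rp_r. \]
So with probability at least $\beta/2$, the channel is legal and some $p_r$ is at least $\beta/2$.

To find a collision, run the adversary and apply $C$ to $Q:=\lceil16\cdot2^t/\beta\rceil$ fresh draws from $D_0$. On the event above, the number of valid records with root $r$ is binomial with mean at least $8\cdot2^t$. By Chebyshev's inequality it exceeds $2^t$ with probability at least $1/2$, and then two of these records have the same position. The $Q$ leaf strings are distinct except with probability $Q^22^{-\kappa}$. We therefore find a collision in polynomial time with probability at least $\beta/4-Q^22^{-\kappa}$, which contradicts collision resistance.
\end{proof}

\begin{proof}[Proof of part 2]
Under $D_0$, the adaptive adversary draws $m$ independent uniform positions. If two of them coincide it does nothing, and this has probability at most $m^2/2^{t+1}\le0.1$. Otherwise it places the $m$ leaf strings at these positions, fills the rest of the table uniformly at random, and writes the certificate of each point into its zero coordinates, with entries $\pm1$. This is permitted and takes polynomial time. Whenever the positions are distinct, $f$ accepts every pair of corrupted points. So the value is at least $0.9$.

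Now let $\tau$ be a uniformly random table. Under $D_\tau$, let the adversary shrink every certificate coordinate from $\pm2$ to $\pm1$. In both experiments the positions are independent and uniform. Given distinct positions, the table is uniform in both, and the corrupted sample is the same function of the table and the positions. Hence, for every $h$, the two corrupted samples are within total variation distance $0.1$. Any algorithm therefore errs with probability at least $0.45$ under $D_0$ or under some $D_\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:owf}}\label{sec:owf}
\begin{proof}
Rescale so that $\eta=1$. Put $\gamma:=1/\lceil6n/\eps\rceil$, $\ell:=\ln|X|$ and $J:=\lceil\ell/\gamma^2\rceil$. The assumption on $m$ gives $m\ge J\ell/\gamma^6$. All entropies and conditional laws below are also conditioned on the public string.

Run $\A$ on a sample from $D^m$. Let $z_1,z_2,\dots$ be the pairs $(x_i,y_i)$ at independent uniform indices $i$. Choose $j$ uniformly from $\{0,\dots,J-1\}$ and let $Z:=(z_1,\dots,z_j)$. Let $\pi_Z$ be the conditional law of $z_{j+1}$ given $Z$, and let $D_Z$ and $P_Z$ be its two marginals. Since $\A$ always respects the budget, $\pi_Z\rho\le1$.

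We first show that the next $n$ pairs are nearly independent given $Z$. This is the correlation rounding step used in \cite{BV}. The entropies $h_i:=H(z_{i+1}\mid z_1,\dots,z_i)$ lie in $[0,2\ell]$. For fixed $j$, by exchangeability and the chain rule, the expected KL divergence from the conditional law of $(z_{j+1},\dots,z_{j+n})$ to $\pi_Z^n$ is $\sum_{i=0}^{n-1}(h_j-h_{j+i})$. By telescoping, $\sum_{j<J}(h_j-h_{j+i})\le2\ell i$. So the average divergence is at most $n^2\ell/J\le n^2\gamma^2$, and Pinsker's inequality gives
\begin{equation}\label{eq:rounding}
\E\,F(P_Z)\ge\val(\A)-n\gamma.
\end{equation}

Next, the points $x_i$ are independent, so for each $j$ their mutual informations with $Z$ sum to at most $H(Z)\le2J\ell$. The distribution $D_Z$ is the average of their conditional laws given $Z$. By convexity and Pinsker's inequality,
\[ \E\,\TV(D_Z,D)\le\sqrt{J\ell/m}\le\gamma^3. \]

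Now apply Theorem~\ref{thm:IL} with error $\gamma^3$. Let $U$ consist of the public string, $Z$ and the first entry of $z_{j+1}$, and let $V$ be the second entry of $z_{j+1}$. This gives a polynomial-time channel $C_Z$. By the triangle inequality, the law $\tilde\pi_Z$ of $(x,C_Z(x))$ for $x\sim D$ satisfies $\E\,\TV(\tilde\pi_Z,\pi_Z)\le2\gamma^3$. Hence $\TV(\tilde\pi_Z,\pi_Z)\le\gamma^2$ except with probability $2\gamma$.

The oblivious adversary samples $Z$ and outputs the following channel $C$. It runs $C_Z$, undoes the move if it costs more than $1/\gamma$, and otherwise undoes it with probability $\gamma$. Suppose that $\TV(\tilde\pi_Z,\pi_Z)\le\gamma^2$. Then the cost of $C$ is at most $(1-\gamma)(1+\gamma^2/\gamma)\le1$, so $C$ is legal. Under $\pi_Z$, moves of cost above $1/\gamma$ have probability at most $\gamma$. So $\TV(C(D),P_Z)\le\gamma^2+2\gamma\le3\gamma$, and $F(C(D))\ge F(P_Z)-3n\gamma$. Together with \eqref{eq:rounding}, this gives
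\[ \val(\B)\ge\val(\A)-4n\gamma-2\gamma\ge\val(\A)-\eps.\qedhere \]
\end{proof}

\appendix
\section{Appendix: Query lower bound}\label{app:lower}
We prove Theorem~\ref{thm:lower} by constructing a random test and a random adaptive adversary against which any simulator with few queries does badly on average.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\delta:=1/n=\gamma^2/20$ and $w:=w_\gamma(\rho,D)-1$. We may assume that $w\ge1$. By Definition~\ref{def:width}, there are $b$ and $\lambda$ for which the set $E:=\{x:|\Gamma_{b,\lambda}(x)|>w\}$ has $D(E)>\gamma$.

Let $v(y)$ be the largest value for which the offer $(y,v(y))$ is $w$-private, and write $G_y:=G_{y,v(y)}$. The offer $(y,b(y))$ has zero gain, so $v(y)\ge b(y)$. We have $DG_y\le1/w$ and $\Gamma_{b,\lambda}(x)=\{y:G_y(x)\ge\gamma\}$.

\medskip\noindent\emph{The noise rate.}
Let $x\in E$. The numbers $\lambda\rho(x,y)$ for $y\in\Gamma_{b,\lambda}(x)$ lie in $[0,1]$. So there is a list $\Gamma'(x)\subseteq\Gamma_{b,\lambda}(x)$ of at least $w/n$ points on which they vary by at most $\delta$. Let $c(x)$ be the largest value of $\rho(x,\cdot)$ on this list. For $x\notin E$, let $\pi(x)$ attain the maximum in $b^\lambda(x)$, and let $c(x):=\rho(x,\pi(x))$. In both cases $\lambda c(x)\in[0,1]$. Define
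\[ \eta:=Dc+\delta/\lambda,\qquad V:=Db^\lambda+\lambda\eta,\qquad\psi:=b^\lambda+\lambda c+\gamma\one_E-\delta. \]
The rate $\eta$ does not depend on $m$ or $q$. By construction,
\begin{equation}\label{eq:psi}
v(y)\ge\psi(x)\ \text{ for }x\in E,\ y\in\Gamma'(x),\qquad b(\pi(x))\ge\psi(x)\ \text{ for }x\notin E.
\end{equation}
In particular $\psi\le1$. Also $D\psi\ge V+\gamma^2-2\delta=V+18\delta$.

\medskip\noindent\emph{The oracles.}
Suppose for a contradiction that $2n^2mq<w_\gamma(\rho,D)$, so that $w\ge2n^2mq$. Put $R:=nq$ and $p:=1/(n^3q)$. Let $Y_1,\dots,Y_R$ be random subsets of $X$, in which all the events $y\in Y_r$ are independent and have probability $p$. Let $Y_0:=\emptyset$. Let $\chi:X^m\to\{1,\dots,R\}$ be an independent uniformly random function.

The test $f(y_1,\dots,y_n)$ finds the least $r\ge1$ such that $Y_r$ contains one of $y_2,\dots,y_n$, and takes $r=0$ if there is none. It returns $v(y_1)$ if $y_1\in Y_r$, and $b(y_1)$ otherwise.

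The adversary $\A$ leaves a sample $S=(x_1,\dots,x_m)$ unchanged if $\frac1m\sum_ic(x_i)>\eta$. Otherwise it moves each $x_i\notin E$ to $\pi(x_i)$, and each $x_i\in E$ to the first point of $\Gamma'(x_i)$ that lies in $Y_{\chi(S)}$. If there is no such point, $x_i$ stays where it is. This always respects the budget.

\medskip\noindent\emph{The value of the adaptive adversary.}
Let $i_1,\dots,i_n$ be the subsampled indices. Over the choice of the oracles, the sample and the indices, each of the following events has probability at most $\delta$.
\begin{enumerate}
\item We have $\frac1m\sum_ic(x_i)>\eta$. By Chebyshev's inequality, the probability is at most $1/(4m\delta^2)$.
\item Two of the indices coincide. The probability is at most $n^2/m$.
\item The indices are distinct, but none of $x_{i_2},\dots,x_{i_n}$ lies in $E$. The probability is at most $(1-\gamma)^{n-1}\le e^{-19/\gamma}$.
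\item For some subsampled $x_i\in E$, the list $\Gamma'(x_i)$ misses $Y_{\chi(S)}$. The probability is at most $ne^{-pw/n}\le ne^{-2n}$.
\item Some subsampled output lies in a set $Y_r$ with $r\ne\chi(S)$. Given $S$ and $\chi(S)$, the outputs are independent of these sets, so the probability is at most $nRp$.
\end{enumerate}
If none of them occurs, the test finds $r=\chi(S)$. By \eqref{eq:psi} and the inequality $v\ge b$, it then returns at least $\psi(x_{i_1})$. Since $\psi\le1$ and $f\ge0$,
\begin{equation}\label{eq:adaptive}
\E\,\val(\A)\ge D\psi-5\delta\ge V+13\delta.
\end{equation}

\medskip\noindent\emph{The value of the simulator.}
Run the simulator $\B$, and apply its channel to fresh points $x_1,\dots,x_n\sim D$, obtaining $y_1,\dots,y_n$. Let $r$ be the index found by the test. The definitions of $b^\lambda$ and $G_y$ give
\[ f(y_1,\dots,y_n)\le b^\lambda(x_1)+\lambda\rho(x_1,y_1)+G_{y_1}(x_1)\one\{y_1\in Y_r\}. \]
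For a legal channel, the first two terms together have mean at most $V$. An illegal channel contributes nothing to the value, and $V\ge0$. Therefore
\begin{equation}\label{eq:simulator}
\E\,\val(\B)\le V+\E\big[G_{y_1}(x_1)\one\{y_1\in Y_r\}\big].
\end{equation}

To bound the last term, we expose the bits $\one\{y\in Y_{r'}\}$ and the values of $\chi$ only when they are needed. A query to $f$ exposes all the bits of its $n$ arguments. A query to $\A$ exposes $\chi(S)$, and scans each relevant list up to its first point in $Y_{\chi(S)}$. A repeated query exposes nothing new.

In a first phase, run the simulator, run the channel on $x_2,\dots,x_n$, and expose all the bits of $y_2,\dots,y_n$. This takes at most $nq$ queries and determines $r$. Let $W$ be the set of points for which some exposed bit equals $1$. Each query adds at most $m$ points to $W$, so $|W|\le nqm+n\le2nqm$. The point $x_1$ is independent of this phase. Hence
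\[ \E\big[G_{y_1}(x_1)\one\{y_1\in W\}\big]\le\E\sum_{y\in W}DG_y\le\frac{2nqm}{w}\le\delta. \]

In a second phase, run the channel on $x_1$ and expose the bits of $y_1$. If $y_1\in Y_r\setminus W$, then a member of $Y_r$ is exposed for the first time in this phase. There are two ways for this to happen. A query to $\A$ on a new input $S$ may have $\chi(S)=r$, which has probability at most $q/R=\delta$. Or the member is exposed by a query to $f$ or by the final step. These expose at most $qn+1$ new bits of $Y_r$, so this has probability at most $(qn+1)p\le\delta$.

Since $G_y\le1$, inequality \eqref{eq:simulator} now gives $\E\,\val(\B)\le V+3\delta$. By \eqref{eq:adaptive}, for some choice of the oracles
\[ \val(\A)-\val(\B)\ge10\delta=\gamma^2/2. \]
So $\B$ is not a $(\gamma^2/3)$-simulator, which is the desired contradiction.
\end{proof}

\end{document}
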